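\documentclass[runningheads]{llncs}
\usepackage{fullpage,amsmath,amssymb,tcolorbox}
\usepackage[T1]{fontenc}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lpn}{\mathsf{LPN}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Bad}{\mathrm{Bad}}
\newcommand{\wt}[1]{\|#1\|_0}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}

\title{Where LPN Becomes Worst-Case Hard:\\ The Limit of Hardness Amplification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Consider Learning Parity with Noise ($\lpn$) with an $n$-bit secret and $m$ samples, and allow an algorithm to fail on a $\delta$ fraction of the instances. For $\delta=0$ this is worst-case decoding. For $\delta=1/\mathrm{poly}(n)$, Aggarwal, Gupta and Li~\cite{AGZ26} reduce it to solving $\lpn$ with small success probability. We ask where the problem changes from one kind to the other, and show that the answer is
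\[
\delta=n^{-\Theta(m)}.
\]

On one side, a polynomial-time $\lpn$ solver with success probability $1/\mathrm{poly}(n)$ yields, for every constant $K$, a polynomial-time list decoder that corrects \emph{every} error of bounded weight on all but an $n^{-Km}$ fraction of linear codes. At constant rate, the dimension and the noise change by factors arbitrarily close to $1$. With polynomially many samples, the noise and the number of samples change by a factor $O(\log n)$.

On the other side, failure rate $n^{-\omega(m)}$ in polynomial time contradicts randomized ETH, and failure rate $2^{-mn^{c}}$ is NP-hard. Beyond the threshold, the cost of our reduction is optimal under randomized SETH, including the constant in the exponent. For Sparse-$\lpn$, worst-case hardness begins much earlier, by $\delta=n^{-\omega(m/n)}$.
\end{abstract}

\section{Introduction}

\paragraph{Learning Parity with Noise.}
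An instance of $\lpn_{\eta,n,m}$ is a pair $(A,b=As+e)$, where $A\in\F_2^{m\times n}$ and $s\in\F_2^n$ are uniform and $e\sim\Ber(\eta)^m$. The task is to find $s$. Its hardness is a standard cryptographic assumption~\cite{BFKL93}, and for $m=O(n)$ and $\eta\approx n^{-1/2}$ it gives public-key encryption~\cite{Ale03}. In Sparse-$\lpn$, each row of $A$ has exactly $\sigma$ nonzero entries. The worst-case counterpart is the nearest codeword problem, which is NP-hard~\cite{BMT78}.

\paragraph{Between the average case and the worst case.}
No reduction from the general nearest codeword problem to $\lpn$ is known in these regimes. Aggarwal, Gupta and Li~\cite{AGZ26} proposed hardness amplification as a substitute. They turn a solver with success probability $\eps$ into one that fails on a $\delta$ fraction of instances, and they observe that $\delta=0$ would be a worst-case-to-average-case reduction. Their reduction multiplies the dimension by $\Theta(\delta^{-1}\log\eps^{-1})$, so in polynomial time it reaches $\delta=1/\mathrm{poly}(n)$.

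There are $2^{mn}$ matrices, so $\log(1/\delta)$ can meaningfully be as large as about $mn$. The problem is an average-case problem at one end of this range and an NP-hard problem at the other.

\begin{question}[The limit of amplification]\em
At which failure rate $\delta$ does $\lpn$ stop being reducible to its average case and become worst-case hard?
\end{question}

\paragraph{Our perspective: the price of a subcode.}
A random code of dimension $n$ and length $m$ contains a given $d$-dimensional code with probability about $2^{-d(m-n)}$. An algorithm that fails less often than this must decode all codes of dimension $d$, which should take time $2^d$. Our main result is a converse. With $2^{O(d)}\mathrm{poly}(n)$ calls to an average-case solver, one can decode all but a $2^{-dm}$ fraction of codes. Polynomial time corresponds to $d=O(\log n)$, and this gives the threshold.

\subsection{Our contributions and techniques}

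At very small $\delta$ one must discount instances whose secret is not determined. We therefore count a failure only when the nearest codeword is unique, lies within a radius $w\approx\eta m$, and is not found (Definition~\ref{def:fail}).

\medskip\noindent\textbf{Low-rank masks.}
As noted in~\cite{AGZ26}, one cannot mask $A$ by a random matrix $R$, because $Rs$ is unknown. If $R$ has rank $d$, however, then $Rs$ can be guessed at cost $2^d$. One can also append $t$ random columns for free. A spectral-gap analysis of these two steps leaves a $2^{-2d-t}$ fraction of bad matrices. We show that the two parameters in fact multiply: if all ranks up to $d$ are tried, the fraction is about $2^{-(d+1)(d+t)}$. The proof takes a signed combination of the masks that cancels every Fourier character of rank between $1$ and $d$. With $t=\gamma n$ and $d=O(\log n)$, this reaches $n^{-Km}$ when $m=O(n)$.

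\medskip\noindent\textbf{Many samples.}
For $m\gg n$ we need a second step. A set of matrices of density $n^{-Km}$ lacks only $K\log n$ bits of entropy per row. We add up random groups of $O(\log m)$ rows and apply a mask of rank $O(\log n)$. We show that the result is within constant statistical distance of a uniform matrix.

\medskip\noindent\textbf{Informal summary of results.}
Let $m\le\mathrm{poly}(n)$, with the rate below capacity.
\begin{itemize}
\item \textbf{Amplification.} For every constant $K$, decoding with failure rate $n^{-Km}$ reduces in polynomial time to solving $\lpn$ with probability $1/\mathrm{poly}(n)$ (Theorems~\ref{thm:amp} and~\ref{thm:many}). The error may be chosen adversarially after seeing the code.
\item \textbf{Hardness.} Under randomized ETH, failure rate $n^{-\omega(m)}$ takes superpolynomial time. If $\eta m\ge n^c$, failure rate $2^{-mn^c}$ is NP-hard under randomized reductions (Theorem~\ref{thm:hard}).
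\item \textbf{Tightness.} There is a noise rate at which, under randomized ETH alone, polynomial time achieves $n^{-O(m)}$ and nothing better (Corollary~\ref{cor:eth}). If low-noise $\lpn$ is easy and randomized SETH holds, then failure rate $2^{-d(m-n)}$ costs $2^{(1\pm\gamma)d}$ for every $\gamma>0$, when $d$ is a small power of $n$ (Corollary~\ref{cor:seth}).
\item \textbf{Sparse case.} For odd $\sigma\ge3$, failure rate $n^{-\omega(m/n)}$ already takes superpolynomial time under randomized ETH (Theorem~\ref{thm:sparse}).
\end{itemize}

\subsection{Discussion and Comparison to Prior Work}

\paragraph{What the threshold says about worst-case foundations.}
Randomized ETH implies that for every polynomial-time decoder there is a $K$ such that it fails on more than an $n^{-Km}$ fraction of instances, infinitely often. If one $K$ worked for all decoders, our reduction would show that $\lpn$ is infinitely often hard on average. Thus any superconstant improvement of our exponent at cryptographic parameters would base $\lpn$ on ETH.

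\paragraph{Relation to~\cite{AGZ26} and to code smoothing.}
The closest work is~\cite{AGZ26}. Our step of appending columns is their concatenation with a noiseless second block. Smoothing reductions~\cite{BLVW19,YZ21} handle every code in an explicit class, such as the balanced codes. With polynomially many samples they need a solver for noise close to $1/2$. Computational smoothing~\cite{AGN26}, extended to worst-case errors in~\cite{GV26}, reaches low noise. It shows that for each code one can either decode it or distinguish noisy words of its dual from uniform.

These guarantees are of a different kind from ours, since our exceptional set is not explicit. They do not reach our failure rates. They give no decoder for codes with a word of weight one, and such codes account for at least a $2^{-m}$ fraction of the matrices.

\paragraph{Origins of the tools.}
Random low-rank shifts are used for matrix multiplication in~\cite{AGGS22}. Couteau, Melissaris and Radhika Sajith~\cite{CMR26} use them to amplify the hardness of noiseless linear systems, where a rank-$d$ update leaves an exceptional fraction $O(2^{-2d}/\eps)$. For $\lpn$ rank $d$ costs time $2^d$, so that bound would give only inverse-polynomial $\delta$.

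The eigenvalues we use go back to Delsarte~\cite{Del78}. Applying a polynomial to a spectrum is a classical way to bound distances in graphs~\cite{CFM94}. The many-sample step builds on entropy sampling~\cite{NZ96}, block sources~\cite{CG88} and leftover hashing~\cite{ILL89}. Hiding a small hard instance in a large random one is folklore, and our reductions from SAT are standard (see~\cite{SV19}). What is new is that, for $\lpn$, amplification goes all the way to the point where this hiding becomes possible.

\paragraph{What remains open.}
We work over $\F_2$. For constant noise and $m\gg n$, the logarithmic loss in Theorem~\ref{thm:many} is too large, and we do not determine the threshold. For Sparse-$\lpn$ we prove only the hardness side. Our hard instances have a unique nearest codeword, but their codes have small minimum distance.

\subsection{Organization of the Paper}
Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:conc} proves the concentration bound for low-rank masks, and Section~\ref{sec:amp} derives the two amplification theorems. Section~\ref{sec:hard} proves the hardness results and combines the two sides.

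\section{Preliminaries}\label{sec:prelim}

We write $\wt{x}$ for the Hamming weight of $x$, and $\log$ for the logarithm to base $2$. The density of a set of matrices is its measure under the uniform distribution. In asymptotic statements, all parameters are efficiently computable functions of $n$, we have $m\le\mathrm{poly}(n)$, and guarantees hold for all large $n$.

\subsection{Information Theory and Probability}
Let $H$ be the binary entropy function and $\mathbf H$ the Shannon entropy. For $\eta\le1/2$, a Hamming ball of radius $\eta m$ in $\F_2^m$ has at most $2^{H(\eta)m}$ points. A binomial variable $W$ with mean $\mu$ satisfies $\Pr[W\le\mu-a]\le e^{-a^2/2\mu}$. We also use
\begin{equation}\label{eq:prod}
\prod_{i\ge1}(1-2^{-i})>\frac27,\qquad \prod_{i\ge1}(1+2^{-i})<\frac52 .
\end{equation}
In particular, a uniform $m\times n$ matrix with $m\ge n$ has rank $n$ with probability more than $1/4$.

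\subsection{Fourier Analysis on Matrices}
The characters of $\F_2^{m\times n}$ are $\chi_Z(A)=(-1)^{\mathrm{tr}(Z^{T}A)}$. For a real function $f$ on this space, put
\[
\widehat f(Z)=\E_A[f(A)\chi_Z(A)],\qquad W_\ell(f)=\sum_{\rank Z=\ell}\widehat f(Z)^2 .
\]
By Parseval's identity, $\sum_{\ell\ge0}W_\ell(f)=\E[f^2]$ and $\sum_{\ell\ge1}W_\ell(f)=\mathrm{Var}(f)$.

\subsection{Variants of LPN and Decodability}
An algorithm solves $\lpn_{\eta,n,m}$ with success probability $\eps$ if it outputs $s$ with probability at least $\eps$. The problem is \emph{easy} if some polynomial-time algorithm achieves $\eps=1/\mathrm{poly}(n)$. The sparse variant $\lpn^{=\sigma}_{\eta,n,m}$ has independent rows, each uniform among the vectors of weight $\sigma$.

\begin{definition}[Failure rate]\label{def:fail}
A pair $(A,b)$ is \emph{$w$-decodable} if $v\mapsto\wt{b+Av}$ has a unique minimizer and the minimum is at most $w$. A randomized algorithm \emph{misses} such a pair if it outputs the minimizer with probability less than $2/3$. Its \emph{$w$-failure rate} is the probability that a random instance is $w$-decodable and is missed.
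\end{definition}

The failure rate is nondecreasing in $w$, and exhaustive search has failure rate $0$. The error over the algorithm's own coins can be reduced to $2^{-\mathrm{poly}(n)}$ by repeating it and keeping the best candidate. Our reductions construct the following object.

\begin{definition}[Decoder]
A \emph{$(w,\delta)$-decoder} for $m\times n$ matrices is a randomized algorithm that outputs a list, with the following guarantee. For each $e$ with $\wt e\le w$ there is a set $\Bad(e)$ of density at most $\delta$ such that, for all $A\notin\Bad(e)$ and all $s$, the list produced on $(A,As+e)$ contains $s$ with probability at least $2/3$.
\end{definition}

\begin{lemma}\label{lem:union}
Outside one set of matrices of density at most $2^m\delta$, the guarantee of a $(w,\delta)$-decoder holds for all $s$ and all $e$ of weight at most $w$. Returning the best candidate in its list gives $w$-failure rate at most $2^m\delta$ on $\lpn_{\eta,n,m}$, for every $\eta$.
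\end{lemma}
\begin{proof}
Take the union of the sets $\Bad(e)$. If $A$ lies outside it and $(A,b)$ is $w$-decodable with minimizer $v$, apply the guarantee to $s=v$ and $e=b+Av$.
\qed\end{proof}

\subsection{Worst-Case Hypotheses}
Call a CNF formula \emph{unique} if it has exactly one satisfying assignment. To solve it is to find this assignment with probability at least $1/2$. The isolation lemma of~\cite{CIKP08} and the sparsification lemma of~\cite{IPZ01} give the first two facts below. The third is due to~\cite{VV86}.
\begin{itemize}
\item Under randomized ETH, there is $c>0$ such that unique 3-CNFs with $M$ clauses cannot be solved in time $O(2^{cM})$.
\item Under randomized SETH, for each $\gamma>0$ there are $k,C$ such that unique $k$-CNFs with $v$ variables and at most $Cv$ clauses cannot be solved in time $O(2^{(1-\gamma)v})$.
\item If unique 3-CNFs can be solved in polynomial time, then $\mathsf{NP}\subseteq\mathsf{BPP}$.
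\end{itemize}

\begin{lemma}\label{lem:sat}
Fix integers $k,\kappa\ge1$. From a unique $k$-CNF with $M$ clauses one can compute the following in polynomial time.
\begin{enumerate}
\item[(a)] If $k=3$: a linear code of length at most $8^\kappa u$, where $u=\lceil M/\kappa\rceil$, and a word whose nearest codeword is unique, is at distance $u$, and reveals the satisfying assignment.
\item[(b)] At most $(2^k-1)M$ linear equations, each in at most $k$ of the formula's variables, such that the satisfying assignment violates strictly fewer of them than any other assignment.
\end{enumerate}
\end{lemma}
The standard proof is in Appendix~\ref{app:sat}.

\section{Concentration under Low-Rank Masks}\label{sec:conc}

Call $f:\F_2^{m\times(n+t)}\to[0,1]$ \emph{invariant} if $f(BG)=f(B)$ for all $B$ and all invertible $G$. For such an $f$, define functions on $\F_2^{m\times n}$ by
\[
g(A)=\E_R\, f([A\mid R]),\qquad g_j(A)=\E_{U,V}\, g(A+UV),
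\]
where $R\in\F_2^{m\times t}$, $U\in\F_2^{m\times j}$ and $V\in\F_2^{j\times n}$ are uniform. In particular $g_0=g$.

\begin{lemma}\label{lem:conc}
If $f$ is invariant with mean $\mu>0$, then for all integers $d,t\ge0$,
\[
\Pr_A\Big[\max_{0\le j\le d}g_j(A)<\frac{\mu}{18}\Big]\le\frac{49}{\mu}\,2^{-(d+1)(d+t)} .
\]
\end{lemma}
\begin{proof}
\emph{Appended columns.} We have $\widehat g(Z)=\widehat f([Z\mid0])$. Since $\chi_Y(BG)=\chi_{YG^T}(B)$, invariance implies that $\widehat f(Y)$ depends only on the column space of $Y$. A given $\ell$-dimensional subspace of $\F_2^m$ is the column space of exactly $\prod_{i<\ell}(2^{r}-2^i)$ matrices with $r$ columns. For $\ell\le n$, it follows that
\begin{equation}\label{eq:level}
W_\ell(g)=W_\ell(f)\prod_{i<\ell}\frac{2^n-2^i}{2^{n+t}-2^i}\le2^{-t\ell}\,W_\ell(f).
\end{equation}

\emph{Masks.} For uniform vectors $u,v$ we have $\E[\chi_Z(uv^T)]=\Pr_v[Zv=0]=2^{-\rank Z}$. The matrix $UV$ is a sum of $j$ independent matrices $uv^T$. Hence $\widehat{g_j}(Z)=2^{-j\rank Z}\,\widehat g(Z)$.

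\emph{Cancellation.} Define
\[
p(x)=\prod_{i=1}^d\frac{2^ix-1}{2^i-1}=\sum_{j=0}^dc_jx^j,\qquad h=\sum_{j=0}^dc_jg_j ,
\]
so that $\widehat h(Z)=p(2^{-\rank Z})\,\widehat g(Z)$. We have $p(1)=1$, and $p(2^{-\ell})=0$ for $1\le\ell\le d$. By~\eqref{eq:prod},
\[
|p(2^{-\ell})|\le\prod_{i=1}^d\frac1{2^i-1}\le\frac72\,2^{-d(d+1)/2}\quad\text{for }\ell>d,
\qquad
\sum_j|c_j|\le\prod_{i=1}^d\frac{2^i+1}{2^i-1}<9 .
\]
Therefore $\E[h]=\mu$. Using~\eqref{eq:level} and $\E[f^2]\le\mu$,
\[
\mathrm{Var}(h)=\sum_{\ell>d}p(2^{-\ell})^2\,W_\ell(g)\le\frac{49}{4}\,2^{-d(d+1)}\,2^{-t(d+1)}\,\mu .
\]
Chebyshev's inequality bounds $\Pr[h(A)<\mu/2]$ by the quantity in the statement. Whenever $h(A)\ge\mu/2$, nonnegativity of the $g_j$ gives $9\max_jg_j(A)\ge\mu/2$.
\qed\end{proof}

\section{Hardness Amplification for Search-LPN}\label{sec:amp}

\subsection{Amplification with the Same Number of Samples}

\begin{theorem}\label{thm:amp}
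Let $m,n\ge1$ and $d,t\ge0$ be integers. Let $0<\eta\le1/2$ and $0\le w\le\eta m-\sqrt{2\eta m\ln(4/\eps)}$. Given an oracle $\mathcal O$ that solves $\lpn_{\eta,n+t,m}$ with success probability $\eps$, there is a $(w,\delta)$-decoder for $m\times n$ matrices with
\[
\delta=\frac{200\,m}{\eps}\,2^{-(d+1)(d+t)} .
\]
It makes $O(2^dm/\eps)$ oracle calls and spends polynomial time per call.
\end{theorem}

We first use the usual symmetries of $\lpn$ to make the oracle's success probability invariant. We then apply Lemma~\ref{lem:conc}.

\begin{lemma}\label{lem:sym}
There is a one-call algorithm $\mathcal O'$ with the following property. For each $e$ with $\wt e\le w$, the function $f_e(B)=\Pr[\mathcal O'(B,Bx+e)=x]$ on $\F_2^{m\times(n+t)}$ does not depend on $x$, is invariant, and has mean at least $\alpha:=\eps/(4m)$.
\end{lemma}
\begin{proof}
On input $(B,b)$, choose uniformly a permutation matrix $\Pi$, an invertible matrix $G$, a vector $r\in\F_2^{n+t}$ and an index $i\in\{0,\dots,m\}$. Let $1_i$ be the indicator vector of the first $i$ coordinates. Compute
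\[
y=\mathcal O\big(\Pi BG,\ \Pi(b+1_i+BGr)\big)
\]
and output $G(y+r)$.

If $b=Bx+e$, the query has secret $G^{-1}x+r$ and error $\Pi(e+1_i)$. The output is $x$ exactly when $y$ is this secret. The secret is uniform and independent of $(\Pi,G,i)$, so $f_e$ does not depend on $x$. It is invariant because $G$ is uniform.

Let $W\sim\mathrm{Bin}(m,\eta)$. Then $\Pr[W<w]\le\eps/4$. Since $m-W$ stochastically dominates $W$, also $\Pr[W>m-w]\le\eps/4$. So there is an integer $w^*\in[w,m-w]$ such that $\mathcal O$ succeeds with probability at least $\eps/2$ when the error is uniform of weight $w^*$.

As $i$ goes from $0$ to $m$, the weight of $e+1_i$ moves in unit steps from $\wt e$ to $m-\wt e$. Hence it equals $w^*$ for some $i$. For this $i$ and uniform $B$, the query has a uniform matrix, a uniform secret and a uniform error of weight $w^*$, all independent. Thus $\E[f_e]\ge\eps/(2(m+1))\ge\alpha$.
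\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:amp}]
The decoder is as follows.
\begin{tcolorbox}[title=The decoder $\mathcal D$,colback=white]
On input $(A,b)$, do the following $\lceil36/\alpha\rceil$ times for each $j\in\{0,\dots,d\}$.
\begin{enumerate}
\item Sample uniform $U\in\F_2^{m\times j}$, $V\in\F_2^{j\times n}$ and $R\in\F_2^{m\times t}$. Set $B=[A+UV\mid R]$.
\item For each $z\in\F_2^j$, run $\mathcal O'(B,b+Uz)$ and add the first $n$ bits of the answer to the list.
\end{enumerate}
\end{tcolorbox}
The number of calls is $O(2^d/\alpha)$. Fix $e$ with $\wt e\le w$, and let $b=As+e$. For $z=Vs$ we have $b+Uz=Bx+e$, where $x$ is $s$ followed by $t$ zeros. So an iteration with parameter $j$ finds $s$ with probability at least $g_j(A)$, where $g_j$ is built from $f_e$.

Let $\Bad(e)$ be the exceptional set of Lemma~\ref{lem:conc}. Its density is at most $(49/\alpha)2^{-(d+1)(d+t)}\le\delta$. Outside it, some $g_j(A)$ is at least $\alpha/18$. The list then contains $s$ with probability at least $1-e^{-2}>2/3$.
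\qed\end{proof}

\subsection{Amplification with Many Samples}

For $t=O(n)$ and $d=O(\log n)$, the exponent in Theorem~\ref{thm:amp} is $O(n\log n)$. The next theorem makes it proportional to $m$.

\begin{theorem}\label{thm:many}
Let $0<\eta\le1/2$ and $0\le w\le\eta m'-\sqrt{2\eta m'\ln(4/\eps)}$. Let $k=\lceil\log(10m')\rceil$, $m\ge2km'$ and $\beta\ge1$. Given an oracle that solves $\lpn_{\eta,n,m'}$ with success probability $\eps$, there is a $(w,2^{-\beta m})$-decoder for $m\times n$ matrices that runs in time $2^{40\beta}\,\mathrm{poly}(m,n,\beta,1/\eps)$.
\end{theorem}

Let $I$ be a sequence of $km'$ distinct indices in $[m]$, cut into $m'$ consecutive groups of size $k$. For a matrix or vector $X$ with $m$ rows, let $\Sigma_IX$ have as its $i$th row the sum of the rows of $X$ in group $i$. Put
\[
\lambda=20(2\beta+1),\qquad d=\lceil\lambda+\log(500\,km'^3)\rceil .
\]

\begin{lemma}\label{lem:extract}
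Let $X$ be a random $m\times n$ matrix with $\mathbf H(X)\ge mn-\beta m$. Let $I$, $U\in\F_2^{m'\times d}$ and $V\in\F_2^{d\times n}$ be uniform, and independent of $X$ and of each other. On average over $I$, the statistical distance of $\Sigma_IX+UV$ from uniform is at most $4/10$.
\end{lemma}
\begin{proof}
\emph{Step 1: every group contains an unpredictable row.}
Let $h_i$ be the average of $\mathbf H(X_j\mid X_J)$ over all sets $J$ of $i-1$ rows and all $j\notin J$. The sequence $h_i$ is nonincreasing and bounded by $n$. The chain rule, applied in a random order, gives $\sum_{i=1}^mh_i=\mathbf H(X)$. Since $km'\le m/2$, it follows that $n-h_{km'}\le2\beta$.

Let $S$ be the set of indices in $I$. For $j\in S$, define the random variable
\[
L_j=n+\log\Pr\big[X_j=x_j\mid X_{S\setminus j}=x_{S\setminus j}\big]\quad\text{evaluated at }x=X .
\]
Averaged over $S$, $j$ and $X$, it equals $n-h_{km'}\le2\beta$. Its negative part has mean at most $\max_{0<y\le1}y\log(1/y)<1$. So its positive part has mean at most $2\beta+1$.

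Call $j$ \emph{predictable} if $L_j>\lambda$. By Markov's inequality, the expected fraction of predictable indices in $S$ is at most $1/20$. Hence this fraction exceeds $1/2$ with probability at most $1/10$. Predictability depends only on $(S,X)$, and given these the order of $I$ is uniform. If the fraction is at most $1/2$, a given group is therefore entirely predictable with probability at most $2^{-k}\le1/(10m')$. So, except with probability $2/10$, every group has an unpredictable index.

\emph{Step 2: the sums are close to a block source.}
Fix $I$ and write $Z=\Sigma_IX$. Let $j$ lie in group $i$. Once $X_{S\setminus j}$ is given, the rows $Z_{<i}$ are determined, and the event $Z_i=z$ allows only one value of $X_j$. If $j$ is unpredictable at this value, then the value has conditional probability at most $2^{\lambda-n}$. Summing over the group, we get for all $y,z$ that
\begin{equation}\label{eq:light}
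\Pr[Z_i=z\text{ and group $i$ has an unpredictable index}\mid Z_{<i}=y]\le k2^{\lambda-n}.
\end{equation}
Put $\theta=10km'2^{\lambda-n}$. Call $z$ \emph{heavy} after $y$ if $\Pr[Z_i=z\mid Z_{<i}=y]>\theta$. There are fewer than $1/\theta$ heavy values. By~\eqref{eq:light}, the probability that $Z_i$ is heavy although group $i$ has an unpredictable index is at most $1/(10m')$. Together with Step~1, the probability that some $Z_i$ is heavy is at most $3/10$ on average over $I$.

Obtain $\widetilde Z$ from $Z$ by replacing the first heavy row, and all later rows, by fresh uniform rows. Then $\Pr[\widetilde Z\ne Z]\le3/10$ on average over $I$. Given $\widetilde Z_{<i}$, each value of $\widetilde Z_i$ has probability at most $\theta+2^{-n}\le2\theta$. Indeed, this bound holds whether or not the replacement began before row $i$.

\emph{Step 3: the mask hashes every block.}
Condition on $\widetilde Z_{<i}$ and on the first $i-1$ rows of $U$. The matrix $V$ is still uniform and independent of $\widetilde Z_i$. Let $\phi(\xi)=\E[(-1)^{\langle\widetilde Z_i,\xi\rangle}]$ under this conditioning. By Parseval, $\sum_\xi\phi(\xi)^2\le2^{n+1}\theta$.

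For fixed $V$, the $i$th row of $\widetilde Z+UV$ has Fourier coefficient $\phi(\xi)$ if $V\xi=0$, and $0$ otherwise. Each $\xi\ne0$ satisfies $V\xi=0$ with probability $2^{-d}$. By Cauchy--Schwarz, the expected distance of this row from uniform is at most
\[
\tfrac12\sqrt{2^{-d}\,2^{n+1}\theta}=\tfrac12\sqrt{20\,km'\,2^{\lambda-d}}\le\frac1{10m'} .
\]
The earlier rows of $\widetilde Z+UV$ are determined by $V$ and the conditioning. A hybrid argument over the $m'$ rows thus shows that $\widetilde Z+UV$ is within $1/10$ of uniform. Adding the $3/10$ from Step~2 proves the lemma.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:many}]
Apply Theorem~\ref{thm:amp} with $t=0$ and rank parameter $\lceil\sqrt{\log(2000m'/\eps)}\rceil$. This gives a $(w,1/10)$-decoder $\mathcal D$ for $m'\times n$ matrices that runs in time $\mathrm{poly}(m',n,1/\eps)$. Let $\Bad(\cdot)$ denote its exceptional sets.
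\begin{tcolorbox}[title=The decoder for many samples,colback=white]
On input $(A,b)$, do the following three times.
\begin{enumerate}
\item Sample $I,U,V$ as in Lemma~\ref{lem:extract}. Set $B=\Sigma_IA+UV$.
\item For each $z\in\F_2^d$, add the output of $\mathcal D(B,\Sigma_Ib+Uz)$ to the list.
\end{enumerate}
\end{tcolorbox}
The running time follows from $2^d=2^{40\beta}\mathrm{poly}(m')$. Fix $e$ with $\wt e\le w$, and let $b=As+e$. For $z=Vs$ the query is $(B,Bs+\Sigma_Ie)$. The groups are disjoint, so $\wt{\Sigma_Ie}\le w$. Put
\[
\rho(A)=\Pr_{I,U,V}[B\notin\Bad(\Sigma_Ie)].
\]
If $\rho(A)\ge1/2$, the list contains $s$ with probability at least $1-(2/3)^3>2/3$.

Suppose that $\{A:\rho(A)<1/2\}$ had density greater than $2^{-\beta m}$, and let $X$ be uniform on it. Lemma~\ref{lem:extract} applies to $X$. For each $I$, the set $\Bad(\Sigma_Ie)$ is fixed and has density at most $1/10$. Hence $\E[\rho(X)]\ge9/10-4/10=1/2$, a contradiction.
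\qed\end{proof}

\section{Worst-Case Hardness at Small Failure Rates}\label{sec:hard}

\subsection{Hardness of Search-LPN}

\begin{theorem}\label{thm:hard}
Let $\eta\le1/2$ and $n\le(1-H(\eta))m-10$, and fix constants $0<c'<c\le1$. Let $\mathcal A$ have $\eta m$-failure rate $\delta$ on $\lpn_{\eta,n,m}$.
\begin{enumerate}
\item If $\eta m\ge\log n$, $\delta=n^{-\omega(m)}$ and $\mathcal A$ runs in polynomial time, then randomized ETH is false.
\item If $\eta m\ge n^c$, $\delta\le2^{-mn^c}$ and $\mathcal A$ runs in polynomial time, then $\mathsf{NP}\subseteq\mathsf{BPP}$.
\item Let $d=\lfloor n^{c'}\rfloor$. If $\eta m\ge n^c$, $\delta\le2^{-d(m-n)}$ and $\mathcal A$ runs in time $O(2^{(1-\gamma)d})$ for a constant $\gamma\in(0,1)$, then randomized SETH is false.
\end{enumerate}
\end{theorem}

All three parts follow by extending a small worst-case code to a random code of dimension $n$.

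\begin{lemma}\label{lem:embed}
Let $r\le n$ and $\delta\le2^{-(r+1)(m-n)}$. Let $C_0\subseteq\F_2^m$ be a linear code of dimension at most $r$. Suppose $b_0$ has a unique nearest codeword $c_0\in C_0$, at distance at most $\eta m$. Then one call to $\mathcal A$ finds $c_0$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Choose a uniform $n$-dimensional code $C\supseteq C_0$, a uniform ordered basis $A$ of $C$, and a uniform $x\in\F_2^n$. Run $\mathcal A$ on $(A,b)$, where $b=b_0+Ax$. If it returns $y$, output $A(y+x)$. Write $c_0=As_0$ and $e_0=b_0+c_0$. Then $b=As+e_0$, where $s=s_0+x$ is uniform and independent of $A$. The output is $c_0$ if $y=s$.

A vector outside $C_0$ lies in $C$ with probability at most $2^{n-m}$. So, except with probability $2^{H(\eta)m+n-m}\le2^{-10}$, no word of $C\setminus C_0$ is within $\eta m$ of $b_0$. In that case $(A,b)$ is $\eta m$-decodable with minimizer $s$.

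The pair $(A,b)$ is distributed as an $\lpn_{\eta,n,m}$ instance conditioned on the event $E$ that $\rank A=n$, the column space of $A$ contains $C_0$, and $e=e_0$. The first condition has probability at least $1/4$. Given the first, the second has probability
\[
\prod_{i<\dim C_0}\frac{2^n-2^i}{2^m-2^i}\ge\frac14\,2^{-r(m-n)} .
\]
The third is independent of both. Since $\wt{e_0}\le\eta m$, it has probability at least $2^{-H(\eta)m}\ge2^{10-(m-n)}$. Hence $\Pr[E]\ge64\cdot2^{-(r+1)(m-n)}$, and $(A,b)$ is missed with probability at most $\delta/\Pr[E]\le1/64$. The reduction succeeds with probability at least $\frac23(1-2^{-6}-2^{-10})>\frac12$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:hard}]
In each case we pad the code and the word with zeros to length $m$.

For part 1, fix $\kappa$. Given a unique 3-CNF with $M$ clauses, apply Lemma~\ref{lem:sat}(a) and take $n=2^u$. The distance is $u=\log n\le\eta m$, and the dimension is at most $r=8^\kappa\log n$. For large $M$ we have $r\le n$ and $\delta\le2^{-(r+1)(m-n)}$. Lemma~\ref{lem:embed} then solves the formula in time $\mathrm{poly}(n)=2^{O(M/\kappa)}$. The constant in the exponent does not depend on $\kappa$, and $\kappa$ is arbitrary.

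For part 2, use the same construction with $\kappa=1$, $r=8M$ and $n=\lceil(9M)^{1/c}\rceil$.

For part 3, take a unique $k$-CNF with $v$ variables and at most $Cv$ clauses. Choose the least $n$ with $\lfloor n^{c'}\rfloor=v+1$, and apply Lemma~\ref{lem:sat}(b). Let $C_0$ be the column space of the coefficient matrix and let $b_0$ be the right-hand side. The minimizer is unique, so this matrix is injective and the nearest codeword reveals the assignment. The length is at most $2^kCv$, which is at most $\eta m$ for large $v$. Lemma~\ref{lem:embed} with $r=v$ solves the formula in time $2^{(1-\gamma)v}\mathrm{poly}(v)$, for all $k$ and $C$.
\qed\end{proof}

\subsection{Hardness of Sparse Search-LPN}

A variable of a sparse instance typically occurs in only $O(m/n)$ rows. This makes it much cheaper to hide a hard instance.

\begin{theorem}\label{thm:sparse}
For each odd $\sigma\ge3$ there is a constant $C_\sigma$ such that the following holds. Let $m\ge C_\sigma n\log n$, $\eta\le1/8$ and $\eta m=\omega(\log n)$. Under randomized ETH, no polynomial-time algorithm has $2\eta m$-failure rate $n^{-\omega(m/n)}$ on $\lpn^{=\sigma}_{\eta,n,m}$.
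\end{theorem}
\begin{proof}
Fix $\kappa$. Take a unique 3-CNF with $M$ clauses, $v\le3M$ variables and solution $x^*$. Set $n=2^{\lceil M/\kappa\rceil}$, so that $M\le\kappa\log n$. Introduce $n-v$ new variables and choose a uniform assignment $s'$ to them.

Pad each of the $M'\le7M$ equations of Lemma~\ref{lem:sat}(b) to exactly $\sigma$ variables, using each new variable at most once. Add the $s'$-values of the padding variables to the right-hand side. Then append $m-M'$ fresh Sparse-$\lpn$ samples on the new variables, with secret $s'$.

\emph{Decodability.} Let $y\in\F_2^{n-v}$ have weight $\ell\ge1$. For large $n$, a fresh row has odd inner product with $y$ with probability $p\ge3^{-\sigma}\ell/n$. To see this when $\ell\ge(n-v)/2$, ask that all $\sigma$ positions of the row lie in the support of $y$. Otherwise, ask that only the first position drawn does.

Let $Y$ be the increase in the number of violated fresh equations when $s'$ is replaced by $s'+y$. Then
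\[
\E[2^{-Y}]=\Big(1-p+\frac{p(1-\eta)}2+2p\eta\Big)^{m-M'}\le e^{-pm/8}.
\]
So $\Pr[Y\le\ell]\le2^\ell e^{-pm/8}\le n^{-2\ell}$ if $C_\sigma$ is large enough. By a union bound, with probability $1-o(1)$ we have $Y>\wt y$ for all $y\ne0$. Changing $s'$ by $y$ affects at most $\wt y$ padded equations. Hence $(x^*,s')$ is the unique minimizer. With probability $1-o(1)$ it violates at most $7M+1.5\eta m\le2\eta m$ equations.

\emph{Density.} Our instance is an $\lpn^{=\sigma}_{\eta,n,m}$ instance conditioned on three independent events: the secret starts with $x^*$; the first $M'$ rows and noise bits take prescribed values; and the other rows avoid the first $v$ variables. Their joint probability is at least
\[
2^{-v}\,(\eta n^{-\sigma})^{7M}\,(1-\sigma v/n)^m=n^{-O(m/n)} .
\]
An algorithm with failure rate $n^{-\omega(m/n)}$ therefore misses our instance with probability $o(1)$. It finds $x^*$ with probability at least $2/3-o(1)$ in time $2^{O(M/\kappa)}$, and $\kappa$ is arbitrary.
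\qed\end{proof}

For example, take $\sigma=3$, $\eta=1/8$ and $m=\lceil n^{1.6}\rceil$. This problem is easy on average~\cite{FPV15}. Yet under randomized ETH, even failure rate $2^{-n^{0.7}}$ is out of reach in polynomial time.

\subsection{Putting Everything Together}

\begin{theorem}[The threshold]\label{thm:main}
Fix $\gamma>0$. Let $\eta m=\omega(\log n)$, $(1+2\gamma)\eta\le1/2$ and $n\le(1-H((1+\gamma)\eta))m-10$. Consider $w$-failure rates on $\lpn_{\eta,n,m}$, where $w=(1+\gamma)\eta m$.
\begin{enumerate}
\item For every constant $K$, some polynomial-time algorithm has failure rate at most $n^{-Km}$, provided that one of the following holds:
\begin{enumerate}
\item $m=O(n)$, and $\lpn_{(1+2\gamma)\eta,\;n+\lceil\gamma n\rceil,\;m}$ is easy;
\item $\lpn_{\eta',n,m'}$ is easy, where $m'=\lfloor m/(2\lceil\log 10m\rceil)\rfloor$ and $\eta'=(1+2\gamma)\eta m/m'\le1/2$.
\end{enumerate}
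\item If some polynomial-time algorithm has failure rate at most $1/2$, then $\lpn_{\eta,n,m}$ is easy.
\item Under randomized ETH, no polynomial-time algorithm has failure rate $n^{-\omega(m)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
In both cases of part 1, the solver's expected error weight is $(1+2\gamma)\eta m=\omega(\log n)$, while $\ln(4/\eps)=O(\log n)$. So the condition on $w$ in Theorems~\ref{thm:amp} and~\ref{thm:many} holds for large $n$. In case (a), use Theorem~\ref{thm:amp} with $t=\lceil\gamma n\rceil$ and $d=\lceil(K+1)(m/t)\log n\rceil=O(\log n)$. In case (b), use Theorem~\ref{thm:many} with $\beta=K\log n+1$. Then apply Lemma~\ref{lem:union}.

For part 2, we have $\wt e\le w$ with probability $1-o(1)$. For each $v\ne s$ the vector $b+Av$ is uniform. So, except with probability $2^{-10}$, none of these vectors has weight at most $w$. The algorithm thus finds $s$ with probability at least $\frac23(\frac12-2^{-10}-o(1))$.

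Part 3 follows from Theorem~\ref{thm:hard}, since $w\ge\eta m$.
\qed\end{proof}

At very low noise the average case is known to be easy, so the upper bound needs no hypothesis. This shows that, under ETH, no amplification theorem valid at all noise rates can beat our exponent by more than a constant factor.

\begin{corollary}\label{cor:eth}
Let $m=16n$, $\eta m=\log n$ and $w=2\log n$. For every $K$, some polynomial-time algorithm has $w$-failure rate at most $n^{-Km}$ on $\lpn_{\eta,n,m}$. Under randomized ETH, none has $w$-failure rate $n^{-\omega(m)}$.
\end{corollary}
\begin{proof}
Gaussian elimination on the first $2n$ samples~\cite{Pra62} solves $\lpn_{5\eta,2n,m}$ with success probability $\eps=\frac14(1-5\eta)^{2n}$. Here $\ln(4/\eps)=(\frac58+o(1))\log n$. So Theorem~\ref{thm:amp} allows any radius up to $(2.5-o(1))\log n$. Take $t=n$ and $d=\lceil16(K+1)\log n\rceil$, and apply Lemma~\ref{lem:union}. The second claim follows from Theorem~\ref{thm:hard}.
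\qed\end{proof}

Beyond the threshold, the two sides agree even in the constant in the exponent.

\begin{corollary}\label{cor:seth}
Let $m=2n$, $\eta=n^{-a}$, $w=2\eta m$ and $d=\lfloor n^{c'}\rfloor$, where $0<a<1$ and $0<c'<1-a$. Suppose that $\lpn_{3\eta,\lceil Rm\rceil,m}$ is easy for every constant $R\in(1/2,1)$. Then, for every $\gamma\in(0,1)$, $w$-failure rate $2^{-d(m-n)}$ on $\lpn_{\eta,n,m}$ is achievable in time $O(2^{(1+\gamma)d})$. Under randomized SETH, it is not achievable in time $O(2^{(1-\gamma)d})$.
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:amp} with $t=\lceil Rm\rceil-n\ge(2R-1)n$ and rank parameter $\lceil(d+3)/(2R-1)\rceil$. By Lemma~\ref{lem:union}, the failure rate is at most $\mathrm{poly}(n)\,2^{2n-(d+3)n}\le2^{-d(m-n)}$. The running time is $2^{d/(2R-1)}\mathrm{poly}(n)$, so it suffices to take $R$ close to $1$. The lower bound is part 3 of Theorem~\ref{thm:hard}, with $c=1-a$.
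\qed\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:sat}}\label{app:sat}
\begin{proof}
We may assume that no clause repeats a variable. Since the formula is unique, every variable occurs in some clause.

(a) Split the clauses into $u$ groups of size at most $\kappa$. Create one coordinate for each group and each assignment to that group's variables that satisfies its clauses. There are at most $8^\kappa u$ coordinates. Impose two kinds of equations over $\F_2$:
\begin{itemize}
\item the coordinates of each group sum to $1$;
\item for each variable, the sum of the coordinates that set it to true is the same in all groups that contain it.
\end{itemize}
Every solution has weight at least $u$. A solution of weight $u$ selects one assignment in each group, and these assignments agree. So the solutions of weight $u$ correspond bijectively to satisfying assignments. Take the solution space of the homogeneous system as the code, and any solution of the full system as the word. Adding the nearest codeword to this word gives the solution of weight $u$.

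(b) For a clause with literals $\ell_1,\dots,\ell_j$, viewed as affine forms, include the equation $\sum_{i\in J}\ell_i=1$ for every nonempty $J\subseteq[j]$. An assignment that satisfies the clause violates exactly $2^{j-1}-1$ of these equations. An assignment that falsifies it violates all $2^j-1$. Summing over the clauses proves the claim.
\qed\end{proof}

\end{document}
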